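# Structure-Agnostic Limits of Double Robustness for Distributional Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of average effects are efficient when the outcome regression and the inverse weights each have error $o(n^{-1/4})$. We ask whether this rule extends to a distributional treatment effect curve, with surrogates and partially observed outcomes, when the fitted outcome distribution is accurate only in its training loss. We assume fixed overlap, outcomes in $[0,1]$ with bounded true and predicted marginal densities, excess loss at most $\varepsilon^2$, and $L^2$ weight error at most $\delta$. For every proper scoring rule, we determine up to constants the minimax supremum-norm risk at the least favorable nuisance fits.

For the continuous ranked probability score (CRPS), the risk is $n^{-1/2}+\min\{\delta\sqrt\varepsilon,(\delta\varepsilon)^{2/3}\}$. With equal errors, uniformly efficient estimation of the curve is possible if and only if they are $o(n^{-1/3})$, although $o(n^{-1/4})$ still suffices for the average effect. The product bound $\delta\varepsilon$ holds exactly for scores that satisfy a Pinsker inequality in Kolmogorov distance, and no bounded score does. For $\delta\le\varepsilon\le1/4$, the best $[0,1]$-valued score loses a factor of order $\sqrt{\log(1/\varepsilon)}$ and the best normalized kernel score loses $\log(1/\varepsilon)$. We construct scores attaining both rates.

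## 1 Introduction

A distributional treatment effect (DTE) compares two outcome distributions at every threshold. In model evaluation and clinical follow-up, the primary outcome is often missing for many units, while a surrogate, such as an automated rating or an early measurement, is always recorded. Hirata et al. (2026) develop an efficient estimator and uniform confidence bands for this setting. When treatment or labeling probabilities are estimated, their theorem requires the product of the weight error and the outcome-regression error *at the worst threshold* to be $o(n^{-1/2})$.

Many distribution learners provide a different guarantee. They minimize one loss for the whole predictive distribution, such as the CRPS, a kernel score, or cross-entropy averaged over cutpoints. A small average loss need not control the worst threshold. Monotonicity of distribution functions might close this gap, or a better estimator might correct the remaining errors from the data. Whether either is possible determines which learners can support distributional inference.

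We answer this question in the structure-agnostic model, where the analyst knows error bounds for the fitted nuisances and has no smoothness or sparsity assumptions in the covariates. Under the overlap and bounded-density assumptions of Section 3, we obtain four results.

1. **A minimax theorem for every proper scoring rule.** One modulus of the training loss determines the optimal worst-case risk, and the augmented estimator attains it (Theorem 1).
2. **A cubic rule for the CRPS.** For vanishing errors with $\varepsilon\ge\min\{\delta^2,n^{-1/2}\}$, the curve can be estimated with uniform efficiency exactly when $n\delta^2\varepsilon\to0$. The usual condition is $n\delta^2\varepsilon^2\to0$ (Theorem 2). With atomless covariates and $\delta\le\varepsilon^{2/3}$, a polynomial penalty occurs at every fitted outcome model (Theorem 3).
3. **Optimal training losses.** We characterize the scores that preserve the product rate. For $\delta\le\varepsilon\le1/4$, we find the best rates over all bounded scores and over all kernel scores (Theorem 4).
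4. **A remedy for smooth curves.** If the effect curve is Hölder smooth, optionally smoothing the estimate attains the minimax CRPS rate. The unsmoothed estimator can be polynomially suboptimal (Theorem 5).

Section 6 shows that empirical CRPS minimization can produce the failure even in a correctly specified finite model, and that changing the loss removes it.

## 2 Related Work

**Distributional and surrogate-assisted inference.** Kallus and Mao (2025) study efficient average-effect estimation with surrogates. Uniform distributional inference with learned nuisances is developed by Belloni et al. (2017), Byambadalai et al. (2024), Wang (2026), and Hirata et al. (2026), from whom we take the estimator and its bias identity. Kallus et al. (2024) avoid learning a whole conditional distribution by localizing at one quantile. Tamano and Imaizumi (2026) study minimax causal distribution learning with a Wasserstein-type objective. Our question is which training losses make supremum-norm inference possible for any estimator.

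**Structure-agnostic lower bounds.** The framework is due to Balakrishnan et al. (2023). Jin and Syrgkanis (2024) show that the product rate of double machine learning (Chernozhukov et al., 2018) is optimal for average effects. Kramer et al. (2026) treat high-dimensional treatments. Our Lemma 1 is a version of the random-sign mixture used in this literature, which goes back to Robins and Ritov (1997). We apply it to an arbitrary proper score and then optimize over scores.

**Proper scoring rules.** Gneiting and Raftery (2007) give the general theory. The CRPS underlies isotonic distributional regression (Henzi et al., 2021) and univariate engression (Shen and Meinshausen, 2025), and Pic et al. (2023) derive learning rates for it. Bao (2023) relates excess proper loss to moduli of convexity. Three further ideas in our proofs are classical: martingale obstructions to uniform convexity (Pisier, 1975), the Hilbert-kernel lower bound for triangular matrices (Kwapień and Pełczyński, 1970), and the dyadic decomposition of partial sums (e.g., Dwork et al., 2010).

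## 3 Observation Model and Estimand

A record is $O=(X,W,S,R,RY)$. It contains covariates $X$, an arm $W\in\{0,1\}$, a surrogate $S$, a labeling indicator $R$, and the outcome $Y\in[0,1]$ when $R=1$. The variables $X$ and $S$ take values in standard Borel spaces. The target is
$$\Delta(y)=F_1(y)-F_0(y),\qquad F_w(y)=P\{Y(w)\le y\}.$$

Let $\pi_w=P(W=w\mid X)$ and $\rho=P(R=1\mid X,W,S)$. In arm $w$, let $\mu_w$ and $\nu_w$ be the conditional distributions of $Y$ given $X$ and given $(X,S)$. We identify a distribution with its CDF on $\mathbb R$. Write $P_w$ for the law obtained by drawing $X$ from its marginal distribution and then $S$ given $(X,W=w)$. Its expectation and $L^2$ norm are $\mathbb E_w$ and $\|\cdot\|_w$.

Let $\mathcal D$ be the set of distributions on $[0,1]$ with a bounded density, with no common bound imposed. A *proper scoring rule* is a measurable loss $\ell(H,y)$ such that, for $G,H\in\mathcal D$,
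$$\mathcal E(G)=\int\ell(G,y)\,G(dy)\in\mathbb R,\qquad d(G,H)=\int\ell(H,y)\,G(dy)-\mathcal E(G)\in[0,\infty].$$
We call $\mathcal E$ the entropy and $d$ the excess loss. Three examples recur below.

- The logarithmic score has $d(G,H)=\mathrm{KL}(G\,\|\,H)$.
- A *normalized kernel score* is $\ell(H,y)=\|\int f\,dH-f(y)\|^2$, where $f$ is a measurable map into the unit ball of a separable Hilbert space. It has $d(G,H)=\|\int f\,d(G-H)\|^2$.
- The CRPS is the kernel score with $f(y)=\mathbf 1\{y\le\cdot\}\in L^2[0,1]$. It has $d(G,H)=\int_0^1\{G(t)-H(t)\}^2dt$.

The analyst receives a fixed *pilot* $\bar\eta=(\bar\mu,\bar\nu,\bar\pi,\bar\rho)$, for example one trained on other folds. Fix $p_0\in(0,1/2]$ and $\Lambda\ge2$, and let $\varepsilon,\delta\in(0,1]$.

**Assumption 1 (Sampling and overlap).** The $n$ records are i.i.d., $Y(w)\perp W\mid X$, and $R\perp Y\mid(X,W,S)$. The pilot probabilities are at least $p_0$, and $\pi_w/\bar\pi_w$ and $\rho/\bar\rho$ lie in $[1/2,2]$.

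**Assumption 2 (Outcome scale).** The kernels $\mu_w,\nu_w,\bar\mu_w,\bar\nu_w$ take values in $\mathcal D$. The average of each under $P_w$ has density at most $\Lambda$.

**Assumption 3 (Pilot accuracy).** In each arm,
$$\mathbb E_w\,d(\mu_w,\bar\mu_w)\le\varepsilon^2,\quad \mathbb E_w\,d(\nu_w,\bar\nu_w)\le\varepsilon^2,\quad \|\pi_w/\bar\pi_w-1\|_w\le\delta,\quad\|\rho/\bar\rho-1\|_w\le\delta.$$

Assumption 2 allows arbitrarily concentrated conditional distributions, as an accurate surrogate would produce. Let $\mathcal P(\bar\eta)$ be the set of laws satisfying these assumptions. The minimax risk is
$$\mathcal R_n(\varepsilon,\delta)=\sup_{\bar\eta}\ \inf_T\ \sup_{P\in\mathcal P(\bar\eta)}\mathbb E_P\|T-\Delta\|_\infty .$$
The outer supremum ranges over sample spaces and pilots with a nonempty class. The estimator $T$ may use the pilot, the score, and both error bounds. Constants $c,C$, and those implicit in $\asymp$, depend only on $p_0$ and $\Lambda$ unless stated otherwise.

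## 4 Augmented Estimation under a General Training Loss

Put $I_w=\mathbf 1\{W=w\}$ and $Z_y=\mathbf 1\{Y\le y\}$, and let $\mathbb P_n$ denote the sample average. The estimator of Hirata et al. (2026) is $\widehat\Delta=\mathbb P_n\{\Psi_1(\bar\eta)-\Psi_0(\bar\eta)\}$, where
$$\Psi_w(y;\bar\eta)=\bar\mu_w(y)+\frac{I_w}{\bar\pi_w}\{\bar\nu_w(y)-\bar\mu_w(y)\}+\frac{I_wR}{\bar\pi_w\bar\rho}\{Z_y-\bar\nu_w(y)\}.$$
Their Theorem 2 shows that, at the true nuisances $\eta$, the efficient influence function is $\varphi=\Psi_1(\eta)-\Psi_0(\eta)-\Delta$. The bias of $\widehat\Delta$ is $B=B_1-B_0$, with
$$B_w(y)=\mathbb E_w\Big[(\bar\mu_w-\mu_w)(y)\Big(1-\frac{\pi_w}{\bar\pi_w}\Big)\Big]+\mathbb E_w\Big[(\bar\nu_w-\nu_w)(y)\frac{\pi_w}{\bar\pi_w}\Big(1-\frac\rho{\bar\rho}\Big)\Big].\tag{1}$$
For cross-fitting with a fixed number of folds, our upper bounds apply to each fold conditionally on its training sample.

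**The modulus of a score.** Call a random triple $(G,H,U)\in\mathcal D^2\times[-1,1]$ *admissible* if
$$\mathbb E\,d(G,H)\le\varepsilon^2,\qquad \mathbb EU^2\le\delta^2,$$
and the averaged distributions $\mathbb EG$ and $\mathbb EH$ have densities at most $\Lambda$. Define
$$\Gamma(\varepsilon,\delta)=\sup\ \mathbb E\big[U\{G(y)-H(y)\}\big],\tag{2}$$
where the supremum is over thresholds and admissible triples. Thus $\Gamma$ measures how strongly a permitted forecast error can align with a permitted weight error at one threshold.

**Two training losses.** Divide $[0,1]$ into $N$ equal cells $C_j$, and let $j(y)$ index the cell containing $y$. With $\widetilde H_j=\{H(C_j)+1/N\}/2$, the *smoothed logarithmic score* is
$$\ell_N(H,y)=-\frac{\log\widetilde H_{j(y)}+N^{-1}\sum_j\log\widetilde H_j}{2\log(2N)}\in[0,1].\tag{3}$$
Let $\mathcal I_l$ be the partition of $[0,1]$ into $2^l$ equal cells. The *dyadic score* is
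$$\ell^{\rm dy}_k(H,y)=\frac1k\sum_{l=1}^k\sum_{I\in\mathcal I_l}\big(H(I)-\mathbf 1\{y\in I\}\big)^2.\tag{4}$$
This is a normalized kernel score. It can be estimated without bias from two independent draws from $H$, so it requires no density evaluation.

## 5 Minimax Rates and Efficiency

**Theorem 1 (Minimax risk for every proper score).** *Under Assumptions 1–3, for every proper scoring rule and every $n\ge1$,*
$$\mathcal R_n(\varepsilon,\delta)\asymp n^{-1/2}+\Gamma(\varepsilon,\delta),$$
*and $\widehat\Delta$ attains this rate. There are also a pilot, a threshold $y$, and a law $P^0$ at which the pilot is exactly correct, with the following property. Every interval for $\Delta(y)$ with coverage at least $1-\alpha$ on $\mathcal P(\bar\eta)$ has expected length at least $(1-\alpha)\Gamma/16$ under $P^0$.*

The constants do not depend on the score. The lower bounds already hold in randomized experiments with known treatment probabilities.

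Call a sequence of estimators *uniformly efficient* if
$$\sup_{\bar\eta}\sup_{P\in\mathcal P(\bar\eta)}\sqrt n\,\mathbb E_P\|T_n-\Delta-\mathbb P_n\varphi\|_\infty\to0 .$$

**Theorem 2 (The cubic rule for the CRPS).** *Under Assumptions 1–3 with the CRPS:*

*(a) $\Gamma(\varepsilon,\delta)\asymp\min\{\delta\sqrt\varepsilon,\ (\delta\varepsilon)^{2/3}\}$, whereas $\|B\|_{L^2[0,1]}\le6\delta\varepsilon$.*

*(b) Let $\varepsilon_n,\delta_n\to0$ with $\varepsilon_n\ge\min\{\delta_n^2,n^{-1/2}\}$. A uniformly efficient estimator exists if and only if*
$$n\,\delta_n^2\,\varepsilon_n\to0,\tag{5}$$
*and then $\widehat\Delta$ is one. If $n\delta_n^2\varepsilon_n\to\infty$, every band whose expected width is uniformly $O(n^{-1/2})$ has worst-case coverage tending to zero.*

*(c) Replace the CRPS by any score $\int\ell_t(H(t),Z_t)\,Q(dt)$, where $Q$ is a probability measure on thresholds and each $\ell_t$ is a proper binary loss with entropy in $[0,1]$. Then $\Gamma\ge\delta\sqrt\varepsilon/12$ whenever $\delta^2\le\varepsilon$.*

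Consider $\varepsilon=\delta=n^{-\gamma}$ with $1/4<\gamma<1/3$. By (a), the average effect $-\int\Delta$ is estimated with bias $o(n^{-1/2})$. So is $\Delta(y)$ outside a law-dependent set of thresholds of vanishing measure. By (b), no root-$n$ band for the whole curve is uniformly valid. Part (c) shows that reweighting the thresholds, or averaging cross-entropies, does not remove the obstruction.

**Separate regressions at each threshold.** The upper-bound proof allows arbitrary CDF-valued pilots and uses the density bound only for the true distributions. Suppose separate regressions have mean squared error at most $\varepsilon_n^2$ at each threshold. Their expected integrated error is then at most $\varepsilon_n^2$, and monotone rearrangement does not increase it (Chernozhukov et al., 2009). Hence (5) gives the efficient expansion, in probability, for the rearranged fits. No simultaneous error bound or entropy condition on the learner is needed.

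Theorem 2 concerns the least favorable pilot. For a given outcome pilot, the relevant quantity is the concentration of its forecasts. Define
$$\kappa(h)=\sup_{I\subset[0,1],\,|I|=h}\|\bar\nu_1(I)\|_1,\qquad \omega=\sup_{0<h\le1}\min\{\kappa(h),\varepsilon/\sqrt h\},$$
where $I$ ranges over intervals and $\|\cdot\|_1$ is the $L^2(P_1)$ norm. Neither quantity involves primary outcomes.

**Theorem 3 (The penalty at every outcome pilot).** *Use the CRPS and let $\delta\le\varepsilon^{2/3}$. Fix a known law of $(X,W,S)$ with $P_1$ atomless and $\pi_w\ge p_0$. Fix known outcome and labeling mechanisms in arm 0, with labeling probability at least $p_0$. In arm 1, take any $\mathcal D$-valued $\bar\nu_1$ and any $\bar\rho\in[p_0,1/2]$. Let $(\nu_1,\rho)$ vary subject only to their conditions in Assumptions 1 and 3. Then*
$$\frac{\delta\omega}{32}\le\inf_T\sup_P\mathbb E_P\|T-\Delta\|_\infty\le Cn^{-1/2}+4\delta\omega,\qquad\text{and}\qquad\omega\ge\tfrac12\varepsilon^{2/3}.$$

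With equal errors, root-$n$ estimation therefore requires $\varepsilon=O(n^{-3/10})$ at every such pilot.

A more informative surrogate increases the penalty at a given CRPS error. Suppose the surrogate selects one of $J$ equally likely bins of width $1/J$, and the forecast is uniform on that bin. Then $\kappa(h)\asymp\min\{h\sqrt J,\sqrt h\}$, so
$$\omega\asymp\min\{\varepsilon^{2/3}J^{1/6},\sqrt\varepsilon\}.$$

We next ask which losses avoid the polynomial penalty.

**Theorem 4 (Optimal training losses).** *For the modulus (2):*

*(a) A proper score satisfies $\Gamma(\varepsilon,\delta)\le A\delta\varepsilon$ for some finite $A$ and all $\varepsilon,\delta\in(0,1]$ if and only if $\|G-H\|_\infty\le A\sqrt{d(G,H)}$ on $\mathcal D$. The logarithmic score has this property. No bounded proper score has it.*

*(b) For $\delta\le\varepsilon\le1/4$, the infimum over proper scores with values in $[0,1]$ satisfies*
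$$\inf_\ell\Gamma(\varepsilon,\delta)\asymp\delta\varepsilon\sqrt{\log(1/\varepsilon)} .$$
*Score (3) with $N=\lceil\varepsilon^{-2}\rceil$ attains this order.*

*(c) For $\varepsilon\le1/4$ and all $\delta\le1$, the infimum over normalized kernel scores satisfies*
$$\inf_\ell\Gamma(\varepsilon,\delta)\asymp\delta\varepsilon\log(1/\varepsilon).$$
*Score (4) with $k=\lceil2\log_2(1/\varepsilon)\rceil$ attains this order.*

By Theorem 1, these are limits for all estimators of the curve. In particular, for every bounded proper score, errors $\varepsilon=\delta=n^{-1/4}(\log n)^{-1/8}$ are too large for root-$n$ estimation.

If the learner cannot be retrained, smoothness of the target offers another remedy. The following result assumes no smoothness of the conditional distributions.

**Theorem 5 (Smooth effect curves).** *Use the CRPS, let $\beta\ge1$, and add to Assumptions 1–3 the restriction that $\Delta$ lies in the unit Hölder ball of $C^\beta(\mathbb R)$. With constants also depending on $\beta$, the minimax risk is of order*
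$$n^{-1/2}+\min\big\{\delta\sqrt\varepsilon,\ (\delta\varepsilon)^{2\beta/(2\beta+1)}\big\}.$$
*It is attained by $\widehat\Delta$ when the first term in the minimum is smaller, and by a kernel smoothing of $\widehat\Delta$ otherwise. The worst-case bias of the unsmoothed estimator remains at least $\Gamma/2$, even when $\Delta\equiv0$.*

For $\varepsilon=\delta=n^{-\gamma}$, root-$n$ estimation over this class is possible exactly when $\gamma\ge\min\{1/3,\ 1/4+1/(8\beta)\}$.

## 6 A Correctly Specified Example

The lower bounds allow any pilot with a given excess loss. We now show that empirical loss minimization can select a harmful one. Fix a smooth function $\chi$ supported in $[0,1]$, with $|\chi'|\le1$ and $\chi(1/2)>0$. In particular, $|\chi|\le1/2$.

**Design.** Let $\varepsilon=n^{-\gamma}$ with $1/4<\gamma<1/3$. There are no covariates, treatment has known probability $1/2$, and $S$ is uniform on $[0,1]$ independently of $W$.

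- On $\{W=1,S\le\varepsilon\}$, the outcome is uniform on $[1/2-\varepsilon,1/2]$ and $\rho=(1-\sqrt\varepsilon)/2$.
- Elsewhere, the outcome is uniform on $[0,1]$ and $\rho=1/2$.

Take $\bar\rho=1/2$, so that $\delta=\varepsilon$. Take $\bar\mu_0,\bar\mu_1,\bar\nu_0$ to be uniform.

**Outcome model.** Divide $(\varepsilon,1]$ into $m=\lceil An\varepsilon^2\rceil$ equal cells. The model $\mathcal V$ contains the true $\nu_1$ and one candidate for each $\sigma\in\{-1,1\}^m$. That candidate is uniform on $[1/2,1/2+\varepsilon]$ when $S\le\varepsilon$, and has CDF $y+\varepsilon\sigma_j\chi(y)$ on cell $j$. Choose $\bar\nu_1\in\mathcal V$ by minimizing the loss on the labeled arm-1 records of an independent sample of size $n$.

**Proposition 1.** *Let $A$ be a sufficiently large constant.*

*(a) Under CRPS training, the excess CRPS of $\bar\nu_1$ is at most $3\varepsilon^2$. Nevertheless, $|\widehat\Delta(1/2)-\Delta(1/2)|\ge\varepsilon^{3/2}/2\gg n^{-1/2}$ with probability tending to one.*

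*(b) Under dyadic training with $k=\lceil\log_2n\rceil$, we have $\|\widehat\Delta-\Delta-\mathbb P_n\varphi\|_\infty=o_P(n^{-1/2})$.*

The two procedures use the same data, model, and weights. Only the training loss differs.

## 7 Discussion and Limitations

With estimated weights, the training loss is part of the justification for a distributional confidence band. A loss averaged over thresholds can support average effects at accuracies where no estimator supports uniformly valid root-$n$ bands. The logarithmic score preserves the product rate, and the bounded scores (3) and (4) preserve it up to the smallest possible logarithmic factors in their classes. Our results do not contradict Hirata et al. (2026), who assume accuracy at the worst threshold.

The comparison between scores holds their excess losses fixed. In a misspecified model, a more sensitive score may have a larger approximation error. Further structure in the covariates can also improve on structure-agnostic rates.

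The penalty concerns continuous or finely graded outcomes with estimated weights. On a fixed finite rating scale, average and maximum errors over cutpoints differ only by a constant. When both design probabilities are known, (1) vanishes. We therefore do not explain the small finite-sample undercoverage that Hirata et al. observe with known probabilities. Vanishing overlap, and the best bounded score when $\delta>\varepsilon$, are not treated here.

**AI use statement.** This manuscript, including its proofs, was produced by an AI system. It reports no numerical experiments.

## Appendix A: Summary of Mathematical Notation

| Symbol | Meaning |
|---|---|
| $\bar\eta$, $\mathcal P(\bar\eta)$ | Pilot nuisances; laws compatible with them |
| $\varepsilon^2$, $\delta$ | Excess-loss bound; relative weight-error bound |
| $P_w$, $\mathbb E_w$ | Standardized law of $(X,S)$ in arm $w$; its expectation |
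| $\mathcal E$, $d$, $\Gamma$ | Entropy, excess loss, and modulus of a score |
| $B$, $\varphi$ | Bias of $\widehat\Delta$; efficient influence function |
| $\mathsf U_I$, $\mathsf U$ | Uniform distributions on an interval $I$ and on $[0,1]$ |
| $\chi$ | The smooth bump fixed in Section 6 |

**Proof conventions.** A numerical subscript on a norm denotes an arm, so $\|\cdot\|_1$ is the $L^2(P_1)$ norm. When a triple is specified "with probability $q$", it equals $(\mathsf U,\mathsf U,0)$ otherwise.

## Appendix B: Proofs

### B.1 Preliminary bounds

**Step 1: the bias identity.** Given $(X,W,S)$, the last term of $\Psi_w$ has mean $I_w\rho(\nu_w-\bar\nu_w)/(\bar\pi_w\bar\rho)$. Hence
$$\mathbb E\Psi_w=\mathbb E\bar\mu_w+\mathbb E\Big[\frac{I_w}{\bar\pi_w}(\nu_w-\bar\mu_w)\Big]+\mathbb E\Big[\frac{I_w}{\bar\pi_w}(\bar\nu_w-\nu_w)\Big(1-\frac\rho{\bar\rho}\Big)\Big].$$
Now use $\mathbb E[I_wg(X,S)]=\mathbb E_w[\pi_wg]$, $\mathbb E_w[\nu_w\mid X]=\mu_w$, and $F_w=\mathbb E\mu_w$. This gives (1).

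**Step 2: empirical-process bounds.** A family of $[0,1]$-valued functions that increases in $y$ has nested subgraphs, so it is VC-subgraph. Each score is a sum of three such families, multiplied by bounded weights that do not depend on $y$. The scores and their differences therefore have bounded envelopes and uniform $L^2$ covering numbers at most $(C/u)^C$ at radius $u$. Right-continuity makes the suprema measurable.

For a class with these properties and with $L^2(P)$ norms at most $a\le1$, Theorem 2.1 of van der Vaart and Wellner (2011) gives
$$\sqrt n\,\mathbb E\sup_g|(\mathbb P_n-P)g|\le C\big\{a\sqrt{\log(C/a)}+n^{-1/2}\log(C/a)\big\}.\tag{6}$$
After rescaling, the left side is at most $C$ without any restriction on $a$. Thus
$$\mathbb E\|\widehat\Delta-\Delta-B\|_\infty\le Cn^{-1/2}.\tag{7}$$

By Assumption 1, the $L^2(P)$ norm of $\Psi_w(y;\bar\eta)-\Psi_w(y;\eta)$ is at most
$$C\{\delta+\|(\bar\mu_w-\mu_w)(y)\|_w+\|(\bar\nu_w-\nu_w)(y)\|_w\}.$$
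Suppose this is at most $a_n\to0$ for all $y$. Applying (6) with $a=\max\{a_n,n^{-1/2}\}$ yields
$$\mathbb E\|\widehat\Delta-\Delta-\mathbb P_n\varphi\|_\infty\le\|B\|_\infty+o(n^{-1/2}),\tag{8}$$
uniformly over the laws and pilots concerned.

**Step 3: midpoint forecasts.** For $M=(G+H)/2$,
$$d(G,M)+d(H,M)=2\mathcal E(M)-\mathcal E(G)-\mathcal E(H)\le d(G,H).\tag{9}$$
The equality is linearity of integration. The inequality follows from propriety, which gives
$$2\mathcal E(M)\le2\int\ell(H,y)M(dy)=\mathcal E(G)+d(G,H)+\mathcal E(H).$$

**Step 4: splitting an interval.** Let $I\subset[0,1]$ have left and right halves $I^-$ and $I^+$. Put
$$g(I)=\mathcal E(\mathsf U_I)-\tfrac12\{\mathcal E(\mathsf U_{I^-})+\mathcal E(\mathsf U_{I^+})\}.$$
If $0<q\le|I|/2$ and $2q\,g(I)\le\varepsilon^2$, then
$$\Gamma(\varepsilon,\delta)\ge\tfrac12\min\{q,\delta\sqrt q\}.\tag{10}$$
Indeed, take $(G,H,U)=(\mathsf U_{I^-},\mathsf U_I,\min\{1,\delta/\sqrt q\})$ with probability $q$. The averaged densities are at most 2, and the equality in (9) gives $d(G,H)\le2g(I)$. At the midpoint of $I$, $G-H=1/2$.

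### B.2 Indistinguishable selection mechanisms

Fix a law of $(X,W,S)$ with $P_1$ atomless, and fix the outcome and labeling mechanisms in arm 0. Write $V=(X,S)$. Let $G_v,H_v\in\mathcal D$ be kernels, let $|U(v)|\le1$, and let $0<\bar\rho(v)\le1/2$. For $\theta\in[-1,1]$, set
$$p_\pm(v)=\tfrac12\{1\pm\theta U(v)/2\}.$$

For a measurable sign function $\lambda(v)$, define $P^{\theta,\lambda}$ as follows. In arm 1, the outcome distribution is $G_v$ where $\lambda=+$ and $H_v$ where $\lambda=-$. The labeling probability is $\rho=\bar\rho/(2p_\lambda)$, so
$$\rho/\bar\rho\in[2/3,2],\qquad|\rho/\bar\rho-1|\le|U|.\tag{11}$$
Let $P^0$ instead use the outcome distribution $M_v=(G_v+H_v)/2$ and the labeling probability $\bar\rho$.

These laws satisfy the conditional independences in Assumption 1. To see this, draw each arm's surrogate and outcome independently of $W$ given $X$, and then draw $R$ using only $(X,W,S)$.

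**Lemma 1.** *Fix $y$ and let $b=\mathbb E_1[U\{G(y)-H(y)\}]/4$. Suppose a class $\mathcal P$ contains every $P^{\theta,\lambda}$. For every $n$:*

*(i) Every bounded estimator satisfies $\sup_{P\in\mathcal P}|\mathbb E_PT-\Delta_P(y)|\ge|b|$.*

*(ii) Every interval with coverage at least $1-\alpha$ on $\mathcal P$ has expected length at least $2(1-\alpha)|b|$ under $P^0$.*

*It suffices that, for each $\theta$, membership in $\mathcal P$ has probability tending to one under the priors in the proof.*

**Step 1: the priors.** Partition the space of $V$ into $N$ cells of $P_1$-mass $1/N$. Attach independent uniform variables $\xi_j$ to the cells. For $v$ in cell $j$, put $\lambda(v)=+$ exactly when $\xi_j\le p_+(v)$. We let $N\to\infty$ with $n$ fixed.

**Step 2: the observed data.** The law of $(X,W,S)$ does not depend on $\lambda$. Two arm-1 records share a cell with probability at most $n^2/N$. Given covariates, arms, and surrogates with no such collision, the records' signs are independent under the prior. Each arm-1 record then satisfies
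$$\Pr(R=1,Y\in dt\mid V)=p_+\frac{\bar\rho}{2p_+}G(dt)+p_-\frac{\bar\rho}{2p_-}H(dt)=\bar\rho M(dt).$$
This also determines the probability of $R=0$. Hence the mixture of $(P^{\theta,\lambda})^{\otimes n}$ is within $n^2/N$ of $(P^0)^{\otimes n}$ in total variation.

**Step 3: the target.** Under the prior, $F_1(y)$ is a sum of $N$ independent terms in $[0,1/N]$. Its mean is
$$\mathbb E_1[p_+G(y)+p_-H(y)]=\mathbb E_1M(y)+\theta b.$$
Thus $\Delta(y)\to\Delta_{P^0}(y)+\theta b$ in prior probability.

**Step 4: conclusions.** For bounded $T$, Steps 2 and 3 show that the supremum in (i) is at least $|\mathbb E_{P^0}T-\Delta_{P^0}(y)-\theta b|$ for each $\theta$. Taking $\theta=\pm1$ proves (i).

For (ii), the same steps apply to the interval enlarged by any fixed positive amount. The enlarged interval contains $\Delta_{P^0}(y)+\theta b$ with $P^0$-probability at least $1-\alpha$. Let the enlargement decrease to zero and integrate over $\theta\in[-1,1]$. A prior event of vanishing probability affects neither argument. ∎

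Clipping an estimator to $[-1,1]$ cannot increase its error. Therefore (i) also bounds the minimax risk over all estimators from below by $|b|$.

### B.3 Proof of Theorem 1

**Step 1: upper bound.** Under $P_w$, both
$$\Big(\mu_w,\ \bar\mu_w,\ 1-\frac{\pi_w}{\bar\pi_w}\Big)\quad\text{and}\quad\Big(\nu_w,\ \bar\nu_w,\ \frac{\pi_w}{2\bar\pi_w}\Big(1-\frac\rho{\bar\rho}\Big)\Big)$$
are admissible. Admissibility is unchanged by reversing the sign of $U$. Thus (1) gives $\|B\|_\infty\le6\Gamma$, and (7) completes the bound.

**Step 2: the modulus is unavoidable.** Take an admissible triple and a threshold with value at least $\Gamma/2$ in (2). Retain the triple with probability $1/4$, replacing it by $(\mathsf U,\mathsf U,0)$ otherwise. Let $X$ consist of the resulting triple and an independent uniform variable. Let $S$ be constant and $\pi_w=\bar\pi_w=\bar\rho=1/2$. Set all four outcome pilots equal to $M=(G+H)/2$. In arm 0, use outcome distribution $M$ and labeling probability $1/2$.

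Every $P^{\theta,\lambda}$ belongs to $\mathcal P(\bar\eta)$:

- The weight conditions follow from (11).
- By (9), both $d(G,M)$ and $d(H,M)$ are at most $d(G,H)$, so the excess-loss conditions hold for every sign function.
- All averaged densities are at most $2\Lambda/4+3/4\le\Lambda$.

The pilot is exact under $P^0$, and $b\ge\Gamma/32$. Lemma 1 gives $\mathcal R_n\ge\Gamma/32$ and the assertion about intervals.

**Step 3: the sampling term.** Let $X\in\{-1,1\}$, let $S$ be constant, and let treatment and labeling probabilities equal $1/2$. Use a uniform outcome in arm 0 and the conditional CDF $y+X\chi(y)$ in arm 1. Take the pilot to be exact.

The two laws with $P(X=1)=1/2\pm t$ belong to its class and have $\Delta=\pm2t\chi$. Their $n$-sample Kullback–Leibler divergence is at most $Cnt^2$. Le Cam's two-point bound with $t=c/\sqrt n$ gives $\mathcal R_n\ge c/\sqrt n$. Taking the larger of the two lower bounds proves the theorem. ∎

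### B.4 Proof of Theorem 2

**Step 1: a monotonicity inequality.** For any two CDFs on $[0,1]$, any $y$, and any $h>0$,
$$|G(y)-H(y)|\le G(y+h)-G(y-h)+\sqrt{d(G,H)/h}.\tag{12}$$
If $G(y)\ge H(y)$, then $G(t)-H(t)\ge G(y-h)-H(y)$ on $[y-h,y]$. Integrating the square gives $G(y-h)-H(y)\le\sqrt{d/h}$, which implies (12). Otherwise, use $H(t)-G(t)\ge H(y)-G(y+h)$ on $[y,y+h]$.

**Step 2: upper bounds in (a).** For an admissible triple, $D=G(y+h)-G(y-h)$ satisfies $\mathbb ED^2\le\mathbb ED\le2\Lambda h$. Therefore
$$\mathbb E|U\{G(y)-H(y)\}|\le\min\{2\Lambda h,\ \delta\sqrt{2\Lambda h}\}+\delta\varepsilon/\sqrt h .$$
The choices $h=\varepsilon$ and $h=(\delta\varepsilon)^{2/3}$ give the upper bound on $\Gamma$. Taking $h=\varepsilon$ in (12) also gives
$$\sup_y\big(\mathbb E\{G(y)-H(y)\}^2\big)^{1/2}\le C\sqrt\varepsilon.\tag{13}$$
By Cauchy–Schwarz in (1),
$$|B_w(y)|\le\delta\|(\bar\mu_w-\mu_w)(y)\|_w+2\delta\|(\bar\nu_w-\nu_w)(y)\|_w.$$
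Taking $L^2[0,1]$ norms and adding the arms gives $\|B\|_{L^2}\le6\delta\varepsilon$.

**Step 3: lower bound in (a).** Take any $h\le1$ with $h\ge\max\{\varepsilon,(\delta\varepsilon)^{2/3}\}$. Put
$$q=\max\{h,\delta^2\},\qquad a=\frac{\varepsilon}{2\sqrt{qh}},\qquad\chi_h(y)=\chi\Big(\frac12+\frac{y-1/2}h\Big).$$
Since $\varepsilon^2q\le h^3$, we have $a\le h/(2q)\le1/2$. Let $I$ be the interval of length $h$ centered at $1/2$, and let $M=(1-a)\mathsf U+a\mathsf U_I$. With probability $q$, take
$$G=M+a\chi_h,\qquad H=M-a\chi_h,\qquad U=\delta/\sqrt q.$$

These are distributions because $|\chi'|\le1$. Their averaged densities are at most $1+2qa/h\le2$, and $\mathbb E\,d=4qa^2h\int\chi^2\le\varepsilon^2$. The triple is therefore admissible, and
$$\mathbb E[U(G-H)]=\frac{\delta\varepsilon}{\sqrt h}\,\chi_h .\tag{14}$$
Evaluate at $y=1/2$ with the smallest permitted $h$.

**Step 4: part (b).** Put $t_n=n\delta_n^2\varepsilon_n$. If $\varepsilon_n\ge\delta_n^2$, the minimum in (a) is $\delta_n\sqrt{\varepsilon_n}$. If $\varepsilon_n\ge n^{-1/2}$, then $\sqrt n(\delta_n\varepsilon_n)^{2/3}\ge t_n^{1/3}$. In either case,
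$$c\min\{t_n^{1/2},t_n^{1/3}\}\le\sqrt n\,\Gamma\le Ct_n^{1/2}.$$
If $t_n\to0$, equations (8) and (13) show that $\widehat\Delta$ is uniformly efficient.

Conversely, suppose $T_n$ is uniformly efficient. The process $\Delta+\mathbb P_n\varphi$ is bounded by a constant depending only on $p_0$. Clipping $T_n$ at that constant preserves uniform efficiency. Since $P\varphi=0$, the clipped estimator has bias $o(n^{-1/2})$ uniformly. Lemma 1(i), with the construction in Section B.3, forces $\Gamma=o(n^{-1/2})$. Hence $t_n\to0$.

Finally, Theorem 1 bounds the worst-case coverage of a band of expected width $O(n^{-1/2})$ by $O(1/(\sqrt n\,\Gamma))$. This tends to zero when $t_n\to\infty$.

**Step 5: part (c).** Divide $[0,1]$ into $N=\lceil2/\varepsilon\rceil\le3/\varepsilon$ equal intervals. The interior of one interval $I$ has $Q$-mass at most $1/N$. The CDFs $\mathsf U_I,\mathsf U_{I^-},\mathsf U_{I^+}$ agree outside that interior. Since the binary entropies lie in $[0,1]$, we have $g(I)\le1/N$. Apply (10) with $q=1/(2N)\ge\varepsilon/6$ and use $\delta\le\sqrt\varepsilon$. ∎

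### B.5 Proof of Theorem 3

**Step 1: the size of $\omega$.** Covering $[0,1]$ by $\lceil1/h\rceil$ intervals of length $h$ shows that $\kappa(h)\ge h/2$. Taking $h=\varepsilon^{2/3}$ gives $\omega\ge\varepsilon^{2/3}/2$.

**Step 2: upper bound.** Let $h=\varepsilon^2/(4\omega^2)\le1$. Then $\varepsilon/\sqrt h=2\omega$, so the definition of $\omega$ forces $\kappa(h)\le\omega$. Apply (12) with the pilot in the role of $G$:
$$\sup_y\|(\bar\nu_1-\nu_1)(y)\|_1\le2\kappa(h)+\varepsilon/\sqrt h\le4\omega .$$
Use $\widehat\Delta$ with the known treatment probabilities, the known arm-0 nuisances, and any CDF for $\bar\mu_1$. By (1), its bias is at most $4\delta\omega$. Now apply (7).

**Step 3: lower bound.** Choose an interval $I$ of length $h$ such that $a(v)=\bar\nu_1(I\mid v)$ satisfies $\min\{\|a\|_1,\varepsilon/\sqrt h\}\ge\omega/2$. Set $\tau=\min\{1,\varepsilon/(\|a\|_1\sqrt h)\}$. As measures, define
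$$G=\bar\nu_1+\tau\big(a\,\mathsf U_{I^-}-\bar\nu_1|_I\big),\qquad H=\bar\nu_1+\tau\big(a\,\mathsf U_{I^+}-\bar\nu_1|_I\big).$$
These distributions move a fraction $\tau$ of the mass in $I$ to its left or right half. Their CDFs agree with $\bar\nu_1$ outside $I$ and differ from it by at most $\tau a$ inside. Any selection between them therefore has mean excess CRPS at most $\tau^2\|a\|_1^2h\le\varepsilon^2$.

Let $U=\delta a/(4\|a\|_1)$. Then $\|U\|_1\le\delta$ and $0\le U\le\delta/(2\omega)\le1$. By (11), all laws in Lemma 1 belong to the class. At the midpoint of $I$, $G-H=\tau a$. Hence $b=\delta\tau\|a\|_1/16\ge\delta\omega/32$. ∎

### B.6 Proof of Theorem 4

**Step 1: the characterization in (a).** If $\|G-H\|_\infty\le A\sqrt{d(G,H)}$, Cauchy–Schwarz gives $\Gamma\le A\delta\varepsilon$. Pinsker's inequality verifies this condition for the logarithmic score.

Conversely, fix $G,H\in\mathcal D$ with finite excess loss, and let $r>d(G,H)$. Use $(G,H,\pm1)$ with probability $q$. For small $q$, the averaged densities are at most 2, and the triple is admissible with $\varepsilon=\sqrt{qr}\le1$ and $\delta=\sqrt q$. Thus $q\|G-H\|_\infty\le Aq\sqrt r$. Let $r\downarrow d(G,H)$.

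**Step 2: lower bound for bounded scores.** Let $k=\lfloor\log_2(1/\varepsilon)\rfloor\ge2$. Write $e_l$ for the average of $\mathcal E(\mathsf U_I)$ over $I\in\mathcal I_l$. Then $e_l-e_{l+1}$ is the average of $g(I)$ over $\mathcal I_l$. Entropies lie in $[0,1]$, so
$$\sum_{l=0}^{k-1}(e_l-e_{l+1})\le1.$$
Some dyadic interval at a level below $k$ therefore has $g(I)\le1/k$.

Take $q=k\varepsilon^2/2$. Then $2q\,g(I)\le\varepsilon^2$ and $\delta^2\le q\le\varepsilon\le2^{-k}\le|I|/2$. By (10),
$$\Gamma\ge\delta\varepsilon\sqrt{k/8}.$$
An affine rescaling puts any bounded score in $[0,1]$ and preserves the existence of a Pinsker inequality. This also proves the last assertion of (a).

**Step 3: lower bound for kernel scores.** Let $\tau=\varepsilon/6$ and $K(s)=s^{-1}\mathbf 1\{\tau\le|s|\le1/4\}$. Its Fourier transform has modulus
$$2\Big|\int_\tau^{1/4}\frac{\sin(\zeta s)}s\,ds\Big|\le4,$$
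because $\int_0^x(\sin s)/s\,ds\in[0,2]$ for $x\ge0$. Extend the feature map $f$ by zero. Plancherel's theorem, applied to each Hilbert-space coordinate, gives $\int\|(K*f)(y)\|^2dy\le16$. Hence $\|(K*f)(y)\|\le6$ for some $y\in[1/4,3/4]$.

Let $H=\mathsf U$ and let $G$ have density $1+\tau K(y-t)$ at $t$. This density lies in $[0,2]$, and it integrates to one because $K$ is odd. Moreover,
$$d(G,H)=\tau^2\|(K*f)(y)\|^2\le\varepsilon^2,\qquad G(y)-H(y)=\tau\log\frac1{4\tau}.$$
Taking $U=\delta$ gives $\Gamma\ge\delta\varepsilon\log(1/\varepsilon)/6$.

**Step 4: reduction of the upper bounds to a grid.** Consider $N\ge\varepsilon^{-2}$ equal cells. Suppose a score satisfies $|G-H|\le L\sqrt{d(G,H)}$ at their endpoints. For $y$ in cell $C_j$, monotonicity gives
$$|G(y)-H(y)|\le L\sqrt{d(G,H)}+G(C_j).$$
For an admissible triple, $\mathbb E\,G(C_j)^2\le\Lambda/N$. Consequently
$$\Gamma\le\delta\varepsilon(L+\sqrt\Lambda).\tag{15}$$

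**Step 5: the two optimal scores.** For (3), direct integration gives $d(G,H)=\mathrm{KL}(\widetilde G\,\|\,\widetilde H)/\log(2N)$, so the score is proper. At a grid point, Pinsker's inequality gives
$$|G-H|\le2\,\mathrm{TV}(\widetilde G,\widetilde H)\le\sqrt{2\log(2N)\,d(G,H)}.$$
Equation (15) proves the upper bound in (b).

For (4), the excess loss is $d(G,H)=k^{-1}\sum_l\sum_{I\in\mathcal I_l}\{G(I)-H(I)\}^2$. An initial interval ending at an interior level-$k$ grid point is a disjoint union of at most $k$ dyadic cells. Cauchy–Schwarz gives $|G-H|\le k\sqrt{d(G,H)}$ at that point. Equation (15) with $N=2^k$ proves the upper bound in (c). ∎

### B.7 Proof of Theorem 5

**Step 1: upper bound.** Let $K$ be a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$. Put $K_h=h^{-1}K(\cdot/h)$. The functions $\widehat\Delta,\Delta,B$ vanish outside $[0,1]$. By (7), Taylor's theorem, and Cauchy–Schwarz,
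$$\mathbb E\|K_h*\widehat\Delta-\Delta\|_\infty\le C\big\{n^{-1/2}+h^\beta+h^{-1/2}\|B\|_{L^2}\big\}.$$
Use $\|B\|_{L^2}\le6\delta\varepsilon$ and $h=(\delta\varepsilon)^{2/(2\beta+1)}$. The alternative bound $\delta\sqrt\varepsilon$ is attained by $\widehat\Delta$.

**Step 2: lower bound.** Use the triple in (14) with
$$h=\max\{\varepsilon,(\delta\varepsilon)^{2/(2\beta+1)}\}.$$
This choice is permitted because $\beta\ge1$. The quantity $r=\delta\varepsilon/\sqrt h$ equals the minimum in the theorem and satisfies $r\le h^\beta$. Multiply $U$ by a small constant $c_\beta$, and apply Step 2 of Section B.3.

Arm 0 has conditional distribution $M$, and arm 1 differs from it only by multiples of $\chi_h$. Every resulting curve therefore has the form $\Delta=A_\lambda\chi_h$. Step 3 of Section B.2, applied at $y=1/2$, gives $A_\lambda\to\theta c_\beta r/16$ in prior probability. Since $\|\chi_h\|_{C^\beta}\le Ch^{-\beta}$, the curve lies in the unit Hölder ball with prior probability tending to one, provided $c_\beta$ is small enough. Lemma 1 gives the lower bound $cr$.

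The two laws in Step 3 of Section B.3 also satisfy the smoothness restriction after reducing their constant. They give the term $n^{-1/2}$.

**Step 3: the unsmoothed estimator.** Let $X$ be any admissible triple and let $S$ be constant. In both arms, take the true outcome distribution to be $G$ and both outcome pilots to be $H$. Then $\Delta\equiv0$. Set $\pi_w=\bar\pi_w=\bar\rho=1/2$, with $\rho=\bar\rho(1-U/2)$ in arm 1 and $\rho=\bar\rho$ in arm 0. Equation (1) gives $B=-\mathbb E[U(G-H)]/2$. Taking the supremum proves the last assertion. ∎

### B.8 Proof of Proposition 1

**Step 1: CRPS training.** Every incorrect candidate has excess CRPS at most $\varepsilon\cdot2\varepsilon+\varepsilon^2=3\varepsilon^2$. For a labeled arm-1 training record in cell $j$, its loss minus the true kernel's loss is
$$-2\varepsilon\sigma_j\zeta+\varepsilon^2\int\chi^2,\qquad\zeta=\int_0^1\chi(t)(Z_t-t)\,dt.$$
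The variable $\zeta$ is bounded, centered, and nondegenerate, and its law does not depend on $n$. For a record with $S\le\varepsilon$, the loss difference is at most $2\varepsilon$. With probability tending to one, there are at most $n\varepsilon$ such labeled arm-1 records.

Let $T_j$ be the sum of $\zeta$ over the labeled arm-1 records in cell $j$. Since $n/m\to\infty$, we have $\mathbb ET_j^2\asymp n/m$ and $\mathbb ET_j^4\le C(n/m)^2$. Hölder's inequality gives $\mathbb E|T_j|\ge c\sqrt{n/m}$.

Changing one record changes $\sum_j|T_j|$ by a bounded amount, so its variance is $O(n)$ by the Efron–Stein inequality. Since $m\to\infty$, it follows that $\sum_j|T_j|\ge c\sqrt{nm}/2$ with probability tending to one.

Choose $\sigma_j=\operatorname{sign}T_j$. This candidate's total loss minus that of the true kernel is at most
$$-c\varepsilon\sqrt{nm}+3n\varepsilon^2\le(3-c\sqrt A)\,n\varepsilon^2,$$
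which is negative for large $A$. Thus an incorrect candidate is selected with probability tending to one. For every such candidate, (1) gives $B(1/2)=-\varepsilon^{3/2}$. Since $\sqrt n\,\varepsilon^{3/2}\to\infty$, equation (7) proves (a).

**Step 2: dyadic training.** For a normalized kernel score, $|\ell(H,Y)-\ell(G,Y)|\le4\sqrt{d(G,H)}$. When $G$ is the true conditional distribution, the loss difference is bounded and has second moment at most 16 times its mean. Bernstein's inequality, a union bound over $\mathcal V$, and overlap give
$$\mathbb E_1\,d(\nu_1,\bar\nu_1)=O_P\{\log(2|\mathcal V|)/n\}=O_P(\varepsilon^2).$$
The grid bounds in Steps 4 and 5 of Section B.6, with $2^k\ge n$, yield
$$\sup_y\|(\bar\nu_1-\nu_1)(y)\|_1=O_P(\varepsilon\log n).$$
The treatment probabilities are known, so $\|B\|_\infty=O_P(\varepsilon^2\log n)=o_P(n^{-1/2})$. The remaining outcome pilots have uniform error at most $\varepsilon$. Applying (8) conditionally on the training sample proves (b). ∎
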